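# Boosting a Posterior Ratio into a Classifier: Transfer Learning from a Complexity Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior ratio estimation rests on the hope that a simple difference between two classifiers is much cheaper to learn than either classifier. We determine how far this can be true under an unknown, bounded covariate shift. Any procedure that detects a constant shift of the log-odds from $n$ target and $n'$ source examples can be turned, as a black box, into a learner for the whole source posterior. At fixed accuracy, the learner uses $O(nn')$ source examples, $O(n^2)$ examples labelled twice, and $\mathrm{poly}(n)$ calls to the procedure. No smoothness or model for the source is assumed, and the factor $n$ is optimal. The second labels can be removed if running time is unrestricted, if the estimator works by approximating the normalizer, or if the source has random classification noise. In general they cannot. Under standard cryptographic assumptions, efficient ratio estimation lies strictly between efficient learning from one label per input and from two.

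## 1 Introduction

Suppose that we have many examples from a source task and few from a similar target task. Liu and Fukumizu [13] propose to estimate the ratio of the two class posteriors directly. Features shared by the two classifiers cancel from the exponent of this ratio, so a small model may describe it even when both classifiers are complicated. Their estimator never evaluates the shared features, and they prove it consistent under bounded covariate shift. It follows the principle behind density ratio estimation [18]: do not solve a harder problem as an intermediate step.

The unanswered question is whether the problem being avoided really is harder. One direction is understood. A good source classifier gives a good ratio by plug-in, as analysed by Maity et al. [14]. Other reductions from estimation under covariate shift to learning appear in [1, 9].

In the opposite direction, Robins and Ritov [16] and Shah and Peters [17] rule out uniformly valid procedures over unrestricted models. Structure-agnostic lower bounds [3] take a worst case over a neighbourhood of a pilot estimate. These results do not address a particular source or running time. Some saving is also to be expected, since certain functionals can be estimated from too few examples to learn the classifier [11].

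The closest precedents for our approach are the reductions of Vadhan [20] and Kothari and Livni [12] from learning to refutation. They combine a hybrid argument with boosting, which in [12] cubes the sample size. Boosting also connects two models of learning under distribution shift in [10]. A refutation algorithm, however, is promised to reject random labels. A ratio estimator promises nothing outside its model.

Our first contribution is a reduction from learning the source posterior to detecting a one-parameter posterior ratio. It holds separately for every source distribution and every estimator. Second, the reduction has optimal overhead: at fixed accuracy, learning only the difference saves at most a factor of order $n$ in source examples, and sometimes saves that much. This requires a low-variance replacement for the hybrid argument. Finally, we show that the reduction's one extra resource, a second label on some inputs, is necessary in general and dispensable in three important cases.

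We borrow two further ideas. Improving a predictor by means of a distinguisher comes from [5, 19]. Using pairs of labels to represent what a predictor does not know appears in [8].

We do not claim that the dependence on accuracy is optimal. Nor do the results limit transfer when the source classifier can be called as a subroutine, or when the covariate shift is known.

## 2 Problem Setting

Let $Q$ and $P$ be distributions on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is any measurable space. We observe $n'$ independent examples from the source $Q$ and $n$ from the target $P$. The input marginals are $Q_X$ and $P_X$, and the posteriors are
$$q(x)=Q(y=1\mid x),\qquad p(x)=P(y=1\mid x).$$
Norms and inner products of functions are those of $L^2(Q_X)$. We write $\sigma(t)=1/(1+e^{-t})$.

**Assumption 1 (Bounded Posterior).** $b\le q(x)\le 1-b$ for a known $b>0$.

**Assumption 2 (Bounded Covariate Shift).** $dP_X/dQ_X\le R$.

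A *twice-labelled example* is a triple $(x,y,y')$ in which $x\sim Q_X$ and, given $x$, the labels are independent Bernoulli$(q(x))$ variables.

We count real arithmetic at unit cost. Our analysis holds from an arbitrary current state, so rounding to $O(\log(n/(b\varepsilon)))$ bits in each round changes the error bounds by only $O(\varepsilon)$.

## 3 Composite Modeling

### 3.1 Posterior Ratio Model

The simplest instance of the model in [13] has one constant feature:
$$
\frac{P(y\mid x)}{Q(y\mid x)}=\frac{e^{\theta y}}{N(x;\theta)},\qquad N(x;\theta)=1-q(x)+q(x)e^\theta. \tag{1}
$$
Thus the target log-odds exceed the source log-odds by $\theta$. An estimator for any larger model containing a constant feature also estimates this $\theta$, so our reduction applies to it.

Let $\mathcal P(Q,R,\theta)$ be the set of targets satisfying (1) and Assumption 2. We need even less than an estimator.

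**Definition 1 (Ratio Test).** An *$(n,n',\varepsilon)$-test for $Q$* is a randomized algorithm $A$ that receives the two samples and outputs a bit, such that
$$
\Pr(A=1)\le\tfrac13\ \text{ for } P\in\mathcal P(Q,4/\varepsilon,0),\qquad
\Pr(A=1)\ge\tfrac23\ \text{ for } P\in\mathcal P(Q,4/\varepsilon,\varepsilon).
$$

An estimator with error below $\varepsilon/2$ with probability $2/3$ gives such a test. So does any valid conditional two-sample test with power against this one ratio.

### 3.2 From a Classifier to a Ratio

The easy direction is a special case of the plug-in method of [14].

**Proposition 1 (Plug-in Bound).** Suppose $\|\hat q-q\|^2\le\gamma$ and $P\in\mathcal P(Q,R,\theta)$ with $|\theta|\le1$. From $\hat q$ and $n$ fresh target examples one can compute $\hat\theta$ with
$$\mathbb E|\hat\theta-\theta|=O\big(b^{-1}(\sqrt{R\gamma}+n^{-1/2})\big).$$

*Proof.* Clip $\hat q$ to $[b,1-b]$ and put $p_t(u)=ue^t/(1-u+ue^t)$. For $|t|\le1$ and $u\in[b,1-b]$, we have $0\le\partial_up_t\le e$ and $\partial_tp_t\ge b/(2e)$. Let $\hat\theta$ minimize $|U|$ over $[-1,1]$, where $U(t)=n^{-1}\sum_i\{y_i-p_t(\hat q(x_i))\}$. Then
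$$\tfrac b{2e}|\hat\theta-\theta|\le|U(\hat\theta)-U(\theta)|\le2|U(\theta)|,$$
and $\mathbb E|U(\theta)|\le n^{-1/2}+e\sqrt{R\gamma}$. ∎

## 4 Learning the Source Classifier

Fix an $(n,n',\varepsilon)$-test $A$ with $\varepsilon\le1/4$. Put $\delta=e^\varepsilon-1$ and $M=\lceil256n/\varepsilon\rceil$.

The learner keeps a function $w=(\mu,\mu_2):\mathcal X\to[0,1]^2$ as its guess of $w^*=(q,q^2)$. The quantity $v=\mu_2-\mu^2$ represents its belief about the squared error of $\mu$. Define
$$E=\{x:v(x)\ge\delta/2\},\qquad \kappa=\frac{\delta\mu(1-\mu)}{v}\in[0,\tfrac12]\quad\text{on }E.$$

**Two artificial targets.** Let $\bot$ denote a discarded example. We define distributions $\nu_0,\nu_1$ on $\mathcal Z=(\mathcal X\times\{0,1\})\cup\{\bot\}$. Draw a twice-labelled example. If $x\notin E$, return $\bot$. Otherwise return $(x,y)$ with probability
$$
\frac{1+\delta y}{4}\quad\text{for }\nu_1,\qquad\quad
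\frac{1+\delta\mu(x)+\kappa(x)\{y'-\mu(x)\}}{4}\quad\text{for }\nu_0, \tag{2}
$$
and $\bot$ with the remaining probability. Both numerators lie in $[1/2,2]$.

Selection on the reported label $y$ produces a target with $\theta=\varepsilon$. Selection on the hidden label $y'$ produces a pure covariate shift, with $\theta=0$. The test must tell these apart. We chose $\kappa$ so that the difference between them is linear in $w^*-w$. The success of the test therefore exposes an error in $w$.

Let $\omega$ consist of a fresh source sample and the coins of $A$. For a list in $\mathcal Z^M$, let $F_\omega$ be the output of $A$ when its target sample is the first $n$ entries other than $\bot$. Set $F_\omega=0$ if there are fewer than $n$.

**A weak hypothesis.** Draw the following:

- independent $z_i^0\sim\nu_0$ and $z_i^1\sim\nu_1$ for $i\le M$;
- an index $I$ uniform on $\{1,\dots,M\}$ and an angle $\varphi$ uniform on $[0,\pi/2]$;
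- vectors $\xi^1,\dots,\xi^M\in\{0,1\}^M$ with independent Bernoulli$(\sin^2\varphi)$ entries.

Let $z^{\xi,I\leftarrow z}$ be the list with $z$ in position $I$ and $z_i^{\xi_i}$ in each other position $i$. Define
$$
h(z)=\frac\pi2\sin(2\varphi)\sum_{l=1}^M\Big\{F_\omega\big(z^{\xi^l,I\leftarrow z}\big)-F_\omega\big(z^{\xi^l,I\leftarrow\bot}\big)\Big\}. \tag{3}
$$
This measures how the test responds when $z$ is inserted into its target sample. Note that $h(\bot)=0$.

**The update.** On $E$, put
$$c_1=\big(\delta(1-\mu)+\kappa\mu,\,-\kappa\big),\qquad c_0=(\delta-\kappa,0)-c_1.$$
Draw one more input $x_0\sim Q_X$ and set
$$
g(x)=\mathbf 1_E(x_0)\mathbf 1_E(x)\big\{h(x,0)c_0(x)+h(x,1)c_1(x)\big\}+(-2\mu(x),1). \tag{4}
$$
Replace $w$ by $w+\eta g$, clipped to $[0,1]^2$.

Start from $w=0$ and run $T$ rounds with fresh data, where
$$V=500M/b,\qquad \eta=\varepsilon/V,\qquad T=\lceil2V/\varepsilon^2\rceil.$$
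The output $\hat q$ is the average of the $T$ functions $\mu$ used in these rounds. It is evaluated at a new input by replaying the updates.

## 5 Accuracy of the Learner

**Theorem 1.** Let $Q$ satisfy Assumption 1, and let $A$ be any $(n,n',\varepsilon)$-test for $Q$ with $\varepsilon\le1/4$. Then
$$\mathbb E\|\hat q-q\|^2\le7\varepsilon.$$
Put $K=n^2/(b\varepsilon^4)$. The learner uses $O(nn'/(b\varepsilon^3))$ ordinary source examples and $O(K)$ twice-labelled examples. Training takes $O(K^2)$ calls to $A$. Evaluating $\hat q$ takes $O(K)$ calls and arithmetic operations.

The theorem involves no class of sources, and $A$ may even be designed with knowledge of $Q$. Hence a light-weight adapter that is valid under unknown covariate shift exists only if the source classifier has a comparably light approximation, built from $O(K)$ runs of the adapter.

The bound $R$ of order $1/\varepsilon$ in Definition 1 is needed for a fixed source. Suppose $q=1/2$ outside a known set of mass $1/(2R)$. Every admissible target then has half its mass outside that set, so $\theta$ can be estimated with no knowledge of $q$ inside it. If the test is valid for every source marginal, density ratios in $[1/4,4]$ suffice (see the remark in Appendix B).

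Two lemmas drive the proof.

**Lemma 1.** Let $\nu_0,\nu_1$ be any distributions on a space containing $\bot$, with $\nu_0(\bot)\ge1/2$. Let $F_\omega$ be any random function from lists of length $M$ to $[-1,1]$, independent of the list, and put $\Delta=\mathbb E_{\nu_1^M}F_\omega-\mathbb E_{\nu_0^M}F_\omega$. Then the function (3) satisfies
$$\mathbb E\int h\,d(\nu_1-\nu_0)=\Delta,\qquad \mathbb E\int h^2\,d\nu_1\le30M.$$

**Lemma 2.** For the distributions (2) and $y\in\{0,1\}$,
$$(\nu_1-\nu_0)(dx,y)=\tfrac14\mathbf 1_E(x)\;c_y(x)\cdot\{w^*(x)-w(x)\}\;Q_X(dx).$$

The usual hybrid argument gives the mean in Lemma 1, but with second moment of order $M^2$. That would require order $n^2$ rounds. Reusing one pool of examples in (3) lets Bessel's inequality save a factor $M$ without further data.

The two terms of (4) cover two cases. When $E$ is large, the first term corrects $w$. When $E$ is small, the learner believes that it is accurate, and the second term corrects $w$ unless that belief is true. Complete proofs are in Appendices A and B.

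## 6 One Label vs. Two Labels

Second labels affect only running time.

**Corollary 1.** Under the hypotheses of Theorem 1, expected squared error $15\varepsilon$ is attainable from
$$O\big(nn'/(b\varepsilon^3)+n^2/(b\varepsilon^5)\big)$$
ordinary source examples, using $2^{O(K)}$ calls to $A$.

*Proof.* The learner reads at most $MT$ second labels. Run it on all $2^{MT}$ possible strings of them, with the same remaining data and coins. One run coincides with the run that genuine second labels would produce.

Select among the outputs by least squares on $O(MT/\varepsilon)$ fresh examples. For $[0,1]$-valued labels and predictors, selection among $L$ candidates on $m$ examples has expected squared error at most twice the best error plus $O((1+\log L)/m)$ [7, Theorem 7.1]. ∎

The estimator in [13] approximates the averaged log-normalizer without using target labels. The derivative of that average at zero is
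$$\partial_\theta\int\log N(x;\theta)\,dP_X\Big|_{\theta=0}=\int q\,dP_X.$$
Any method that estimates even this one number yields an efficient learner with no second labels.

**Theorem 2.** Let $Q$ be arbitrary and $0<\varepsilon\le1/4$. Suppose an algorithm receives $n'$ source examples and $n$ unlabelled target inputs. Suppose its output $B\in[0,1]$ satisfies
$$\mathbb E\Big|B-\int q\,dP_X\Big|\le\varepsilon\qquad\text{whenever }\ \tfrac12\le\frac{dP_X}{dQ_X}\le2.$$
Put $m=n+\log(1/\varepsilon)$. Then $q$ can be learned to expected squared error $9\varepsilon$ from $O(m(n'+m)/\varepsilon^2)$ ordinary source examples and $\mathrm{poly}(m/\varepsilon)$ calls to the algorithm.

A ratio estimator can use the target labels in other ways, and this can matter. Consider a family of sources with size parameter $\lambda$ and fixed $b$, and three properties that it may have.

- **(L1)** From ordinary examples, an efficiently evaluable $\hat q$ with $\mathbb E\|\hat q-q\|^2\le\varepsilon$ can be found in time $\mathrm{poly}(\lambda,1/\varepsilon)$.
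- **(Ratio)** For all $|\theta|\le1$ and $P\in\mathcal P(Q,R,\theta)$, one can estimate $\theta$ within $\varepsilon$, with probability $2/3$, in time $\mathrm{poly}(\lambda,R,1/\varepsilon)$.
- **(L2)** Property (L1) holds with twice-labelled examples.

**Theorem 3.** For every family,
$$\text{(L1)}\ \Longrightarrow\ \text{(Ratio)}\ \Longrightarrow\ \text{(L2)}.$$
Under either the decisional Diffie–Hellman or the learning with errors assumption, both converses fail. The counterexamples have polynomial-size posteriors with values in $[1/4,3/4]$.

The implications follow from Proposition 1 and Theorem 1. Theorem 2 and the counterexamples are proved in Appendices C and D. Direct ratio estimation can thus be superpolynomially faster than learning the source classifier, but only for sources that a second label makes easy to learn.

## 7 Examples

### 7.1 Finite Input Spaces

The factor $n$ in Theorem 1 and Corollary 1 cannot be improved.

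**Proposition 2.** There is a constant $C$ with the following property. Let $\varepsilon\le1/500$, $n'\ge n\ge C/\varepsilon^3$ and $D=\lfloor\varepsilon^2nn'/C\rfloor$. Consider all sources with uniform inputs on $\{1,\dots,D\}$ and $q(x)\in\{1/4,3/4\}$. One algorithm is an $(n,n',\varepsilon)$-test for all of them. Learning all of them to expected squared error $15\varepsilon$ requires more than $D/2$ examples, even if each is labelled twice.

*Proof.* For target examples $(x_i,y_i)$ and source examples $(\tilde x_j,\tilde y_j)$, let
$$U=\frac D{nn'}\sum_{i,j}\mathbf 1\{x_i=\tilde x_j\}(y_i-\tilde y_j).$$
Its mean is $\int(p-q)\,dP_X$. This is zero when $\theta=0$ and at least $\varepsilon/(8e)$ when $\theta=\varepsilon$.

Only summands sharing an index are correlated. Since $\sum_xP_X(x)^2\le R/D$ with $R=4/\varepsilon$,
$$\operatorname{Var}U\le\frac D{nn'}+\frac1n+\frac R{n'}\le\frac{6\varepsilon^2}C.$$
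For large $C$, Chebyshev's inequality shows that thresholding $U$ gives the test.

For the lower bound, draw the values $q(x)$ independently and uniformly. With at most $D/2$ examples, at least half the inputs are unseen. Each has expected squared error at least $1/16$, so the total is at least $1/32>15\varepsilon$. ∎

### 7.2 Classification Noise and Treatment Effects

Let $q(x)=\sigma(a\psi(x))$, where $\psi$ belongs to a class of $\pm1$-valued functions and $a\in(0,1]$ is known. This is the random classification noise model [2].

**Corollary 2.** For every such class and every family of input distributions, the following are equivalent.

1. (Ratio) holds for all $a$, with running time also polynomial in $1/a$.
2. The class is learnable under classification noise to expected error $\varepsilon$ in time $\mathrm{poly}(\lambda,1/\varepsilon,1/a)$.

*Proof.* Proposition 1 with $\hat q=\sigma(a\hat\psi)$ shows that 2 implies 1.

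Conversely, take a label $y$ at level $a$. With probability $2\sigma(a/2)\sigma(-a/2)$, output $(0,1)$ or $(1,0)$ uniformly. Otherwise output $(y,y)$. Because
$$\frac{\sigma(a/2)^2}{\sigma(a/2)^2+\sigma(-a/2)^2}=\sigma(a),$$
the result is a pair of conditionally independent labels at level $a/2$. Apply Theorem 1 at that level with accuracy $\varepsilon'$. Thresholding $\hat q$ at $1/2$ gives classification error $O(\varepsilon'/a^2)$. ∎

For instance, when the source is a noisy parity, estimating the scalar $\theta$ is polynomially equivalent to learning parity with noise.

Theorem 2 gives a similar equivalence in causal inference. Take the controls as source and the treated as target. Leave the treated outcomes unrestricted, and the propensity unrestricted apart from overlap. Estimating the average effect on the treated then amounts to estimating $\int q\,dP_X$, as one sees by setting all treated outcomes to zero. By Theorem 2 and plug-in, this is possible in polynomial time exactly when (L1) holds for the controls.

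## 8 Conclusions

Shared features cancel from the exponent of a posterior ratio, but under unknown covariate shift an estimator cannot avoid accounting for them. Every valid estimator can be boosted into the source classifier, and at fixed accuracy the largest possible saving in source examples is of the order of the target sample size. Computationally, ratio estimation lies strictly between learning from one label and learning from two, under standard assumptions. The optimal dependence on $\varepsilon$ remains open.

## Appendix A, Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* Fix $\omega$ and the pool $(z_i^0,z_i^1)_{i\le M}$. Let $\xi$ have independent Bernoulli$(t)$ entries, and write $z^\xi=(z_i^{\xi_i})_{i\le M}$. Define
$$\Psi(t)=\mathbb E_\xi F_\omega(z^\xi),\qquad G_i(z)=\mathbb E_\xi F_\omega(z^{\xi,i\leftarrow z}),\qquad D_i=G_i(z_i^1)-G_i(z_i^0).$$
Differentiation gives the Margulis–Russo formula $\Psi'(t)=\sum_iD_i$ (see [15]). Also,
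$$\mathbb E_\xi[F_\omega(z^\xi)(\xi_i-t)]=t(1-t)D_i.$$
The variables $(\xi_i-t)/\sqrt{t(1-t)}$ are orthonormal, so Bessel's inequality gives $t(1-t)\sum_iD_i^2\le1$. With $t=\sin^2\varphi$, this reads
$$\sin^2(2\varphi)\sum_iD_i^2\le4. \tag{5}$$

The function $G_i$ does not depend on $(z_i^0,z_i^1)$. Let $\mathbb E_i$ average over this pair only. Then
$$\mathbb E_iD_i=\int G_i\,d(\nu_1-\nu_0),\qquad \mathbb E_iD_i^2\ge\frac12\int\{G_i-G_i(\bot)\}^2d\nu_1, \tag{6}$$
where the inequality uses $\nu_0(\bot)\ge1/2$.

The mean of $h(z)$ over $\xi^1,\dots,\xi^M$ is
$$\bar h(z)=\tfrac\pi2\sin(2\varphi)\,M\{G_I(z)-G_I(\bot)\}.$$
Averaging over $I$ and $\varphi$, and using (6),
$$\mathbb E\int h\,d(\nu_1-\nu_0)=\mathbb E\int_0^{\pi/2}\sin(2\varphi)\,\Psi'(\sin^2\varphi)\,d\varphi=\mathbb E\{\Psi(1)-\Psi(0)\}=\Delta.$$

By (5) and (6),
$$\mathbb E\int\bar h^2d\nu_1\le\frac{\pi^2}4M^2\cdot\frac1M\cdot2\cdot4=2\pi^2M.$$
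The $M$ summands of (3) are conditionally independent and bounded by $2$. Hence $h(z)$ has conditional variance at most $\pi^2M$. The total is at most $3\pi^2M\le30M$. ∎

*Proof of Lemma 2.* On $E$, the density of $4(\nu_1-\nu_0)$ at $y=1$ is
$$(1+\delta)q-q\{1+\delta\mu+\kappa(q-\mu)\}=c_1\cdot w^*.$$
By the choice of $\kappa$, we have $c_1\cdot w=\delta\mu(1-\mu)-\kappa v=0$. This proves the case $y=1$.

The sum of the densities at $y=0$ and $y=1$ is
$$(1+\delta q)-\{1+\delta\mu+\kappa(q-\mu)\}=(\delta-\kappa)(q-\mu).$$
Subtracting proves the case $y=0$. ∎

## Appendix B, Proof for Theorem 1

Condition on the past at the start of a round. Let $\Delta$ be as in Lemma 1.

**The test separates the targets.** Suppose $Q_X(E)\ge\varepsilon$. Let $P_j$ be $\nu_j$ conditioned on not being $\bot$. By (2), its input density relative to $Q_X(\cdot\mid E)$ lies in $[1/4,4]$.

Under $\nu_0$, selection is independent of $y$ given $x$. Under $\nu_1$, it multiplies the odds by $1+\delta=e^\varepsilon$. Therefore
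$$P_0\in\mathcal P(Q,4/\varepsilon,0),\qquad P_1\in\mathcal P(Q,4/\varepsilon,\varepsilon).$$

Each example is kept with probability at least $\varepsilon/8$, so the number kept out of $M$ has mean at least $32n$. By Chebyshev's inequality it is below $n$ with probability at most $1/30$. Given which positions are kept, the kept examples are independent draws from $P_j$. Thus
$$\Delta\ge\tfrac23\cdot\tfrac{29}{30}-\tfrac13\ge\tfrac14.$$
If instead $Q_X(E)<\varepsilon$, we use only $\Delta\ge-1$. In both cases,
$$Q_X(E)(4\Delta-1)\ge-5\varepsilon. \tag{7}$$

**The update points towards $w^*$.** By Lemmas 1 and 2 and the independence of $x_0$, the first term of (4) has expected inner product $4Q_X(E)\Delta$ with $w^*-w$. For the second term,
$$(-2\mu,1)\cdot(w^*-w)=(q-\mu)^2-v,\qquad \int v\,dQ_X\le\delta/2+Q_X(E).$$
Since $\delta/2\le\varepsilon$, inequality (7) gives
$$\mathbb E\langle g,w^*-w\rangle\ge\|q-\mu\|^2-6\varepsilon. \tag{8}$$

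**The update has small second moment.** We have $|c_0|^2+|c_1|^2\le2$. On $E$, the measure $\nu_1$ has density at least $b/4$ at each label. Hence the first term of (4) has squared norm at most $(8/b)\int h^2d\nu_1$, and the second has squared norm at most $5$. By Lemma 1,
$$\mathbb E\|g\|^2\le480M/b+10\le V.$$

**Summing over rounds.** We use the standard projected gradient argument [21]. Clipping does not increase the distance to $w^*$, so
$$\|w^*-w_{t+1}\|^2\le\|w^*-w_t\|^2-2\eta\langle g_t,w^*-w_t\rangle+\eta^2\|g_t\|^2.$$
The initial squared distance is at most $2$. Summing and taking expectations,
$$\frac1T\sum_{t=1}^T\mathbb E\langle g_t,w^*-w_t\rangle\le\frac1{\eta T}+\frac{\eta V}2\le\varepsilon. \tag{9}$$
Now (8), (9) and Jensen's inequality give $\mathbb E\|\hat q-q\|^2\le7\varepsilon$.

Each round uses $n'$ source examples and $2M+1$ further examples. Evaluating one update at one input takes at most $3M$ calls to $A$, and training evaluates the state at $(2M+1)T$ inputs. Since $T=O(n/(b\varepsilon^3))$ and $MT=O(K)$, the stated costs follow. ∎

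*Remark.* Suppose instead that $A$ is valid for every source marginal with posterior $q$, but only for density ratios in $[1/4,4]$. In each round, draw $\lceil32n'/\varepsilon\rceil$ source examples and give $A$ the first $n'$ that fall in $E$. Set $F_\omega=0$ if there are too few. When $Q_X(E)\ge\varepsilon$, we still have $\Delta\ge\frac23\cdot\frac{28}{30}-\frac13\ge\frac14$. The error bound is unchanged, at the cost of drawing and screening these examples.

## Appendix C, Proof for Theorem 2

Keep a single function $\mu:\mathcal X\to[0,1]$, and take $\mathcal Z=\mathcal X\cup\{\bot\}$. From a source example, $\nu_1$ keeps $x$ with probability $(1+y)/4$, and $\nu_0$ keeps it with probability $(1+\mu(x))/4$. Both kept distributions have density in $[1/2,2]$ relative to $Q_X$. On $\mathcal X$,
$$d(\nu_1-\nu_0)=\tfrac14(q-\mu)\,dQ_X.$$

Let $M=1+\lceil8n+32\log(1/\varepsilon)\rceil$. Run the algorithm on the first $n$ kept inputs among $z_2,\dots,z_M$, and call its output $B$. Set $B=0$ if there are too few, which has probability at most $\varepsilon$ by the Chernoff bound. Define
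$$F_\omega=B-\mu(z_1)\ \text{ if }z_1\ne\bot,\qquad F_\omega=0\ \text{ otherwise}.$$
Since $z_1$ is independent of $B$ and $\nu_j(\mathcal X)\le1/2$,
$$\Big|\mathbb E_{\nu_j^M}F_\omega-\int_{\mathcal X}(q-\mu)\,d\nu_j\Big|\le\varepsilon.$$
Hence $\Delta\ge\frac14\|q-\mu\|^2-2\varepsilon$.

Use the function (3) itself as the update direction. Lemma 1 gives
$$\mathbb E\langle h,q-\mu\rangle=4\Delta\ge\|q-\mu\|^2-8\varepsilon,\qquad \mathbb E\|h\|^2\le120M.$$
Apply (9) with $V=120M$. After $O(M/\varepsilon^2)$ rounds, the average iterate has expected squared error at most $9\varepsilon$. Each round uses $n'+2M$ ordinary examples. ∎

## Appendix D, Proof for Theorem 3

We use two published results.

- Under either stated assumption, for every polynomial $L$ there is an encryption scheme with $\lambda$-bit secret key $s$ and the following property [4]. Encryptions of $C(s)$, for polynomially many chosen circuits $C$ of size at most $L(\lambda)$, are computationally indistinguishable from encryptions of a fixed message.
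- Given $N$ distinct points in $\mathbb F^2$, where $\mathbb F$ is a finite field, one can list all polynomials of degree below $\lambda$ passing through at least $\sqrt{2\lambda N}$ of them. This takes time polynomial in $N$ and $|\mathbb F|$ [6].

We encrypt signs $r\in\{\pm1\}$, and let $\mathrm{Dec}_s$ return a sign on every input. Negligible decryption errors do not affect the indistinguishability arguments, so we suppress them.

Both constructions use the following *masking observation*. Let $x=(u,\mathrm{Enc}(r))$, and suppose that $(u,y)$ can be sampled without the key. Suppose also that the law of $r$ given $(u,y)$ is efficiently samplable and depends on the key only through one bit, computed from $(u,s)$ by a circuit of fixed polynomial size. Then the ciphertexts can be replaced, undetectably, by encryptions of a fixed sign. Indeed, one samples $(u,y)$, samples $r$ for both values of that bit, and requests an encryption of the value that the key selects.

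### (Ratio) does not imply (L1)

**Construction.** For each level $k=8,\dots,\lambda$, let $u$ contain an independent uniform *cell* $(\alpha,a,a')\in\mathbb F_{2^k}^3$. Put
$$S(\alpha)=\sum_{i=1}^\lambda s_i\alpha^{i-1},\qquad \ell_k=\lceil2\log_2k\rceil.$$
Call the cell *silent* if the first $\ell_k$ bits of $aS(\alpha)+a'$ vanish. Call $u$ *active* if none of its cells is silent. For every key, this has probability
$$\rho=\prod_k(1-2^{-\ell_k})\ge1-\sum_{k\ge8}k^{-2}\ge6/7.$$
The input is $x=(u,\mathrm{ct})$, where $\mathrm{ct}$ encrypts a uniform sign. The posterior is
$$q_s(x)=\tfrac12+\tfrac14\mathbf 1\{u\text{ is active}\}\,\mathrm{Dec}_s(\mathrm{ct}).$$

**The source is not learnable.** The label is uniform and independent of $u$. Given $(u,y)$, the encrypted sign equals $2y-1$ with probability $3/4$ if $u$ is active, and $1/2$ otherwise. So the masking observation applies.

Apply it to the training set together with one test example. For a random key and any efficient learner, $\mathbb E[(\hat q(x)-\frac12)(y-\frac12)]$ is then negligible. Therefore
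$$\mathbb E\|\hat q-q_s\|^2\ge\rho/16-o(1)>1/20.$$

**The ratio is estimable.** Let $\gamma$ be a sufficiently small constant multiple of $\varepsilon$, and put
$$\beta=\gamma/R,\qquad k=\max\{8,\lceil\log_2(4\lambda^3/\beta^3)\rceil\}.$$
We first produce, with high probability, a polynomial-size list of keys such that
$$\text{the list contains }s,\qquad\text{or}\qquad|\mathbb E_Py-\sigma(\theta)|\le6\gamma. \tag{10}$$
If $k>\lambda$, list all keys. Otherwise consider the $W=2^{3k}$ cells at level $k$, each of which has target mass at most $R/W$.

Estimate every joint probability of a cell and a label within $\gamma/W$. For all $\tau\in[0,1]$, this estimates
$$m_\tau(\text{cell})=\mathbb E_P[(y-\tau)\mathbf 1_{\text{cell}}]$$
within $\gamma/W$. For each $\tau$ on a grid of mesh $\beta$, *flag* the cells whose estimate exceeds $2\gamma/W$ in absolute value.

Consider a grid point with $|\tau-\sigma(\theta)|\le\beta$. On a silent cell $p=\sigma(\theta)$, so $|m_\tau|\le\gamma/W$ and the cell is not flagged. There are two cases.

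*Fewer than $2\beta W$ cells are flagged.* Summing $m_\tau$ over cells gives $|\mathbb E_Py-\tau|\le3\gamma+2\beta R=5\gamma$. This yields the second alternative in (10).

*At least $2\beta W$ cells are flagged.* Then at least $\beta2^k$ values of $\alpha$ have a fraction at least $\beta$ of their pairs $(a,a')$ flagged. For each such $\alpha$, let $\Lambda_\alpha$ be the set of $z\in\mathbb F_{2^k}$ for which no flagged pair makes the first $\ell_k$ bits of $az+a'$ vanish. It contains $S(\alpha)$.

For uniform $(a,a')$, these vanishing events are pairwise independent across $z$, each with probability $2^{-\ell_k}$. By Chebyshev's inequality, the probability that none occurs for $z\in\Lambda_\alpha$ is at most $2^{\ell_k}/|\Lambda_\alpha|$. That probability is also at least $\beta$. Hence $|\Lambda_\alpha|\le2\lambda^2/\beta$.

We now have $N\le2^{k+1}\lambda^2/\beta$ points $(\alpha,z)$, and $S$ passes through at least $\beta2^k\ge\sqrt{2\lambda N}$ of them. The list decoder therefore returns $S$. Running it for every grid point with at least $2\beta W$ flagged cells proves (10).

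For each listed key $s'$, the identity
$$\|q_{s'}-q_s\|^2=\rho/8-2\,\mathbb E_Q\big[(q_{s'}(x)-\tfrac12)(y-\tfrac12)\big]$$
lets us estimate this squared distance within $\gamma^2/R$ from source examples.

If some estimate is at most $\gamma^2/R$, apply Proposition 1 to that $q_{s'}$. Otherwise $s$ is not listed, and we return the logit of the mean target label, clipped to $[-1,1]$. By Proposition 1 or (10), respectively, the error is $O(\gamma)$ with probability at least $2/3$. All steps take time $\mathrm{poly}(\lambda,R,1/\varepsilon)$.

### (L2) does not imply (Ratio)

Let $x=(i,\mathrm{ct})$, where $i$ is uniform on $\{1,\dots,\lambda\}$ and $\mathrm{ct}$ encrypts a uniform sign. Put
$$d_i=(1+s_i)/8,\qquad q_s(x)=\tfrac12+d_i\,\mathrm{Dec}_s(\mathrm{ct}).$$
Since $\mathbb E[(y-\frac12)(y'-\frac12)\mid i]=d_i^2$, twice-labelled examples reveal every key bit in polynomial time. Thus (L2) holds.

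Consider two targets, both admissible with $R=3$.

- The first has $\theta=0$ and input density proportional to $1+\mathrm{Dec}_s(\mathrm{ct})/(16d_i)$ relative to $Q_X$.
- The second is proportional to $(9/7)^yQ(dx,y)$, so it has $\theta=\log(9/7)$.

Under both, $i$ is uniform and $y$ is an independent Bernoulli$(9/16)$ variable. Under the source, $y$ is an independent fair bit. In all three distributions, the law of the encrypted sign given $(i,y)$ depends on the key only through $s_i$.

Apply the masking observation to the source and target samples together. The two experiments are computationally indistinguishable, although their values of $\theta$ differ by a constant. Hence (Ratio) fails. ∎
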